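# The Cost of Max-Min Fairness in Online Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an agent who collects $K$ types of rewards in a communicating MDP of diameter $D$, and who is judged by the smallest of the $K$ averages realized in $T$ steps. Even if she knows the model, she loses reward by switching among policies to keep the types balanced. Cheung (2020) bounds this loss by $\tilde O(D/T^{1/3})$. We show that its worst-case order is exactly $K^{1/4}\sqrt{D/T}$ when $T\ge DK^{3/2}$. For $D\le T<DK^{3/2}$, it is $(D/T)^{1/3}$ up to a factor $(\log K)^{1/3}$. Neither the number of states nor any mixing time enters. For a prescribed symmetric family of reward vectors, the loss is governed by the hereditary discrepancy of the family. Our algorithm decides when to switch by a Metropolis test. A polynomial-time version learns a latent model, and its regret is optimal up to logarithms when fairness is audited over many long periods.

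## 1. Model, and a Brief Literature Review

We work in the model MDP-MMF of (Cheung, 2020). There is a finite state space $\mathcal S$, a starting state $s_1$, and a finite action set $\mathcal A_s$ at each state $s$. We call $e=(s,a)$ a *pair*. Playing $e$ produces a next state with law $p(\cdot|e)$ and a reward vector in $[0,1]^K$ with mean $v(e)$, where $K\ge2$. The two may be correlated, but given $e$ they are independent of the past.

Policies are non-anticipatory and may randomize. We write $V_t$ for the reward vector at time $t$, and $\bar V_{1:T}=\frac1T\sum_{t\le T}V_t$. There are $S$ states and $SA$ pairs, and $\Gamma$ is the largest support size of any $p(\cdot|e)$.

**Assumption 1.** *For some finite $D\ge1$, each state can be reached from each other state in at most $D$ expected steps under a suitable stationary policy. The least such $D$ is the diameter.*

Let $\mathcal X$ be the set of probability distributions $x$ on pairs that satisfy

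$$\sum_{a\in\mathcal A_s}x(s,a)=\sum_e p(s|e)\,x(e)\qquad\text{for all }s\in\mathcal S,\tag{1}$$

and put $v_x=\sum_e x(e)v(e)$. The benchmark and the regret are

$$\mathrm{opt}=\max_{x\in\mathcal X}\min_k v_{x,k},\qquad \mathrm{Reg}(T)=\mathrm{opt}-\min_k\bar V_{1:T,k}.$$

Cheung (2020) combines multiplicative weights with a thresholding criterion that limits policy switches, and obtains with high probability

$$\mathrm{Reg}(T)=\tilde O\left(\frac{D}{T^{1/3}}+\frac{D\sqrt{\Gamma SA}}{\sqrt T}\right).\tag{2}$$

Here and below, $\tilde O$ hides logarithmic factors. The second term is a cost of learning, which also arises with scalar rewards. The first term is specific to fairness. It remains when the model is known, and it does not grow with the size of the MDP. To identify its correct form, we define the **balancing cost**

$$\mathfrak B(K,D,T)=\sup_{\text{instances}}\ \inf_{\text{policies}}\ \mathbb E[\mathrm{Reg}(T)].$$

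The supremum is over instances with $K$ types and diameter at most $D$. The policy may depend on the instance and on $T$.

If only the *expected* rewards had to be fair, the loss would be at most $D/T$. The agent could draw a state from an optimal $x$, travel there, and follow the stationary policy of $x$. Thus $\mathfrak B$ measures the price of being fair on the trajectory that actually occurs.

**Literature Review.** Mannor & Tsitsiklis (2005) show that every $x\in\mathcal X$ can be realized asymptotically on one trajectory. The quantitative results of (Tarbouriech & Lazaric, 2019; Al Marjani et al., 2021) involve mixing or ergodicity constants. Cheung (2019) obtains order $T^{-1/2}$ for smooth concave objectives, a class that excludes the minimum. The gap between realized and expected objectives is studied in (Mutti et al., 2023; Santos et al., 2024). Order $T^{-1/2}$ for constrained MDPs, with dependence on $S$ and $A$, is addressed in (Chen et al., 2022; Yu et al., 2026). We know of no earlier matching bounds on $\mathfrak B$.

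Several of our tools come from other areas. The closest antecedent is (Smirnov & Vershynin, 2026), where a symmetric random walk is kept in a convex body by discarding steps, at a rate controlled by Fisher information. Preserving the law of an auxiliary vector also underlies lazy online learning (Kalai & Vempala, 2005) and the balancing walk of (Liu et al., 2022). The squared-cosine density appears in (Kindler et al., 2008; Alon & Klartag, 2009). Changing direction after a rejection is the idea of lifted samplers (Diaconis et al., 2000; Peters & de With, 2012). Our lower bound builds on the determinant and volume arguments of (Lovász et al., 1986; Dadush et al., 2018).

In an MDP, the increments are neither independent nor symmetric, and the chain generating them may never mix. We handle this with a switching rule that keeps the auxiliary vector independent of the current state.

## 2. Algorithms MT and MT-UCRL2

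We first describe Metropolis Thresholding (MT) for a known model. Fix $x\in\mathcal X$. Let $\mu(s)=\sum_a x(s,a)$ and $\pi(a|s)=x(s,a)/\mu(s)$, with $\pi(\cdot|s)$ arbitrary when $\mu(s)=0$.

An episode consists of $n$ *rounds*. In each round, the agent compares the pair proposed by $\pi$ with an independent *ghost* pair drawn from $x$. Usually she plays the proposed pair. Occasionally she *switches*, and plays the ghost instead. A round therefore consists of a trip, usually empty, followed by one *play step*. Trips use a policy with the least expected travel time.

---

**Algorithm 1** One episode of MT

**Input:** $x\in\mathcal X$, features $\phi(e)\in\mathbb R^d$, a density $f$ on $\mathbb R^d$, a length $n$, and a state $y_1$.

Draw $z_1\sim f$. For $i=1,\dots,n$:

1. Draw $a\sim\pi(\cdot|y_i)$ and set $c_i=(y_i,a)$. Independently, draw a ghost $g_i\sim x$.
2. With probability $\min\{1,\ f(z_i+\phi(c_i)-\phi(g_i))/f(z_i)\}$, set $e_i=c_i$. Otherwise *switch*, and set $e_i=g_i$.
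3. Set $z_{i+1}=z_i+\phi(e_i)-\phi(g_i)$.
4. Travel to the state of $e_i$, if not already there. Play $e_i$, and let $y_{i+1}$ be the next state.

---

**Densities.** We take $f(z)=\prod_j f_0(z_j)$, in one of two ways. Both have a width parameter $b>0$.

- *Cube version.* Here $\phi=v$, and $f_0(u)=b^{-1}\cos^2(\pi u/(2b))$ on $[-b,b]$, with $f_0=0$ elsewhere. Step 2 ensures that $\|z_i\|_\infty<b$ throughout.
- *Gaussian version.* For a matrix $M$, let $\gamma_2(M)$ be the least $\gamma$ such that $M=F\Phi$, where the rows of $F$ have Euclidean norm at most $1$ and the columns of $\Phi$ have Euclidean norm at most $\gamma$. Take an optimal factorization $v(e)=F\phi(e)$ of the $K\times SA$ matrix $v$, and let $f_0$ be the $N(0,b^2)$ density.

**Thresholding Criterion.** Let $\Psi$ accumulate, since the last switch, the positive parts of

$$\log f(z_i)-\log f\big(z_i+\phi(c_i)-\phi(g_i)\big).$$

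By memorylessness, Step 2 amounts to switching when $\Psi$ exceeds an exponential threshold of mean $1$, redrawn after each switch. It is thus a randomized counterpart of the criterion in (Cheung, 2020).

In the three-state example of that paper, two loops pay $(1,0)$ and $(0,1)$, and moving between them pays nothing. While the agent stays at one loop, each ghost from the other loop pushes $z_i$ towards the boundary of the square. She switches about once in $b$ rounds, and the imbalance relative to the ghosts stays of order $b$.

**Latent Models.** Algorithm MT-UCRL2 runs MT episodes of a fixed length $n$ in optimistic models. At the start of episode $m$, it computes the upper confidence bounds $\tilde v$ and the confidence regions $H_m(e)$ defined in Appendix A. It then uses the following four components.

*Target.* Choose kernels $\tilde p(\cdot|e)\in H_m(e)$, and a distribution $x$ satisfying (1) for $\tilde p$, so as to maximize $\min_k\tilde v_{x,k}$. This is a linear program in the variables $x(e)\tilde p(s'|e)$.

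*Travel.* Let $h_y(s)$ be the least expected time to reach $y$ from $s$, when both the action and a kernel in its confidence region may be chosen at each step. Then $h_y(y)=0$, and

$$h_y(s)=1+\min_{a\in\mathcal A_s}\ \min_{\bar p\in H_m(s,a)}\bar p^\top h_y\qquad(s\neq y).\tag{3}$$

Trips to $y$ use the minimizing actions, in the spirit of (Tarbouriech et al., 2021). Put $\tilde D=\max\{1,\max_{y,s}h_y(s)\}$. The episode uses the cube version with $\phi=\tilde v$ and $b=K^{1/4}\sqrt{\tilde Dn}$.

*Rollout.* Let $J_i(y,z)$ be the expected number of switches in rounds $i,\dots,n$ of Algorithm 1 under the kernel $\tilde p$, given $(y_i,z_i)=(y,z)$. Put $J_{n+1}=0$. Suppose that round $i$ starts with the agent at state $s$. For every $y$, she estimates $J_i(y,z_i)$ by the average $\hat J_i(y,z_i)$ of $4S^2T^4$ fresh simulations. She then performs Steps 1–4 from

$$y_i\in\arg\min_y\ \big\{\hat J_i(y,z_i)+\mathbf 1(y\ne s)\big\}.\tag{4}$$

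This rollout step (Bertsekas et al., 1997) protects the switching rule against errors in $\tilde p$.

*Stopping.* Let $N_m(e)$ count the visits to $e$ before episode $m$, including visits during trips, and let $N_m^+(e)=\max\{1,N_m(e)\}$. The episode ends after $n$ rounds, or as soon as some $e$ has been visited $N_m^+(e)$ times within it (Jaksch et al., 2010). The second rule may interrupt a trip.

## 3. Main Results and Analysis

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all integers $K\ge2$ and $T\ge D\ge2$,*

$$c\min\left\{K^{1/4}\sqrt{\frac DT},\ \Big(\frac DT\Big)^{1/3}\right\}\ \le\ \mathfrak B(K,D,T)\ \le\ C\min\left\{K^{1/4}\sqrt{\frac DT},\ \Big(\frac{D\log K}T\Big)^{1/3}\right\}.$$

*In particular, $\mathfrak B(K,D,T)=\Theta(K^{1/4}\sqrt{D/T})$ whenever $T\ge DK^{3/2}$.*

Hence the exponent $1/3$ in (2) is the best possible for a bound that is free of $S,A$ and polylogarithmic in $K$. It stops being the true exponent at $T\approx DK^{3/2}$. Theorem 1 follows from two finer statements.

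**Theorem 2.** *Let the model be known, and let $x\in\mathcal X$. Put $\sigma=\mathbb E\|v(c)-v(g)\|_2$ for independent pairs $c,g\sim x$, and*

$$\kappa=\min\big\{\sigma,\ \gamma_2(v)\sqrt{\log 2K}\big\}.$$

*A sequence of MT episodes, chosen without knowledge of the horizon, satisfies for every $T$*

$$\mathbb E\|\bar V_{1:T}-v_x\|_\infty\le13\sqrt{\frac{\kappa D}{T}}+\sqrt{\frac{2\log 2K}{T}}+\frac DT .$$

Each type has variance at most $1/4$ under $x$, so $\sigma\le\sqrt{K/2}$. If the mean rewards of every pair sum to at most $\lambda$, then $\sigma\le\sqrt{2\lambda}$ regardless of $K$. Since Theorem 2 controls the whole vector, it also applies to every objective or constraint that is Lipschitz in $\|\cdot\|_\infty$.

For a nonzero matrix $G$ with $K_0$ rows, entries in $[-1,1]$ and columns $G_j$, define the family of reward vectors

$$\mathcal V(G)=\{0\}\cup\big\{\tfrac12(\mathbf 1+\epsilon G_j,\ \mathbf 1-\epsilon G_j):\ \epsilon=\pm1,\ G_j\text{ a column of }G\big\}\subset[0,1]^{2K_0}.$$

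Let $\Delta(G)$ be the maximum of $|\det B|^{1/r}$ over all $r\ge1$ and all $r\times r$ submatrices $B$ of $G$.

**Theorem 3.** *Let $\Delta=\Delta(G)$ be attained at order $r$, and let $D\ge2$ be an integer. There is an instance with diameter at most $D$ and rewards in $\mathcal V(G)$ on which regret is always nonnegative, and which has the following property. For every $T\ge10^8Dr^2/\Delta$, every starting state and every policy,*

$$\mathbb P\left[\mathrm{Reg}(T)\ge\frac1{11000}\sqrt{\frac{\Delta D}{T}}\right]\ge1-2^{-r}.$$

Theorem 3 is proved in Appendix B. Together, the two theorems identify which feature of the rewards makes fairness expensive. Recall that the hereditary discrepancy of $G$ is

$$\mathrm{herdisc}(G)=\max_{\mathcal J}\ \min_{\epsilon\in\{\pm1\}^{\mathcal J}}\Big\|\sum_{j\in\mathcal J}\epsilon_jG_j\Big\|_\infty,$$

where $\mathcal J$ ranges over sets of columns.

**Corollary 1.** *Let the largest absolute entry of $G$ be $1$. Let $K=2K_0$, let $D\ge2$ be an integer, and let $T\ge10^8DK_0^2$. Restricted to instances with mean rewards in $\mathcal V(G)$, the balancing cost lies within a factor $O(\log^{3/4}K)$, in either direction, of*

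$$\sqrt{\mathrm{herdisc}(G)\cdot D/T}.$$

For latent models we prove a guarantee that is stronger than fairness at time $T$. Suppose an auditor sees the trajectory, splits $\{1,\dots,T\}$ into at most $R$ intervals $I_j$, and credits only the worst-off type in each interval. The resulting regret is

$$\mathrm{Reg}_R(T)=\mathrm{opt}-\frac1T\min_{\{I_j\}}\sum_j\min_k\sum_{t\in I_j}V_{t,k}.$$

In particular, $\mathrm{Reg}_1=\mathrm{Reg}$.

**Theorem 4.** *MT-UCRL2 with $n=\lceil T/(R+SA)\rceil$ needs no knowledge of $p$, $v$ or $D$. It uses polynomially many arithmetic and sampling operations in $S,A,K,T$, and satisfies*

$$\mathbb E[\mathrm{Reg}_R(T)]=\tilde O\left(K^{1/4}\sqrt{\frac{D(R+SA)}T}+\frac{D\sqrt{\Gamma SA}}{\sqrt T}+\frac{DS^2A}T\right).$$

*Conversely, for all integers $K,D\ge2$ there is an instance with diameter at most $D$, $S=O(DK^{3/2})$ and $A\le3$ on which every policy has $\mathbb E[\mathrm{Reg}_R(T)]=\Omega(K^{1/4}\sqrt{DR/T})$, whenever $T/R$ is an integer and $T/R\ge10^8DK^{3/2}$.*

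Theorem 4 is proved in Appendix C. The learning terms do not grow with $R$, so on these instances the two bounds match up to logarithms once $R\ge DS^2A$. For $R=1$ the upper bound has order $T^{-1/2}$, in place of the $T^{-1/3}$ in (2). We do not claim that its dependence on $S,A,K,D$ is optimal for small $R$.

The upper bounds rest on the following lemma.

**Lemma 1.** *Run Algorithm 1 with $y_1\sim\mu$. Then $(y_i,z_i)\sim\mu\otimes f$ for every $i\le n+1$. In each round, the probability of a switch is at most*

$$\tfrac12\sqrt{\mathcal I}\ \mathbb E\|\phi(c)-\phi(g)\|_2,$$

*where $c,g\sim x$ are independent, $\mathcal I=\pi^2/b^2$ in the cube version, and $\mathcal I=1/b^2$ in the Gaussian version.*

*Proof of Lemma 1.* Suppose that $(y_i,z_i)\sim\mu\otimes f$. Then $(c_i,g_i,z_i)\sim x\otimes x\otimes f$. We compute the density of $(e_i,z_{i+1})$ at a point $(e,z)$.

Without a switch, $c_i=e$, the ghost is some $e'$, and $z_i=z+\phi(e')-\phi(e)$. This case contributes

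$$x(e)\sum_{e'}x(e')\min\big\{f(z+\phi(e')-\phi(e)),\ f(z)\big\}.$$

With a switch, $g_i=e$, the proposed pair is some $e'$, and $z_i=z$. This case contributes

$$x(e)\sum_{e'}x(e')\Big[f(z)-\min\big\{f(z),\ f(z+\phi(e')-\phi(e))\big\}\Big].$$

The two contributions add up to $x(e)f(z)$. The state $y_{i+1}$ is drawn from $p(\cdot|e_i)$, so (1) gives $(y_{i+1},z_{i+1})\sim\mu\otimes f$. The first claim follows by induction.

Now condition on $c_i,g_i$, and put $u=\phi(c_i)-\phi(g_i)$. Since $f$ is continuously differentiable, the probability of a switch is

$$\int\big(f(z)-f(z+u)\big)_+dz=\frac12\int|f(z)-f(z+u)|\,dz\le\frac12\int|u^\top\nabla f|\le\frac12\sqrt{\mathbb E_{z\sim f}\big(u^\top\nabla\log f(z)\big)^2}.$$

The coordinates of $\nabla\log f(z)$ are independent and centered. Their variance is $\int (f_0')^2/f_0$, which equals $\mathcal I$ in both versions. The last expression is therefore $\frac12\sqrt{\mathcal I}\|u\|_2$. □

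*Proof of Theorem 2.* Episode $j=0,1,\dots$ has $n=2^j$ rounds. The first episode draws $y_1\sim\mu$, and each later one takes as $y_1$ the state where its predecessor ended. By induction, Lemma 1 applies to every episode.

We claim that the version and the width can be chosen so that, for each fixed $n'\le n$,

$$\mathbb E\Big\|\sum_{i\le n'}\big(v(e_i)-v(g_i)\big)\Big\|_\infty+D\cdot\mathbb E[\text{switches in the episode}]\le2\sqrt{\pi\kappa Dn}.\tag{5}$$

If $\kappa=0$, then $v$ is constant on the support of $x$, and the left side vanishes in the cube version. Assume that $\kappa>0$.

If $\kappa=\sigma$, use the cube version. By Step 3 the sum equals $z_{n'+1}-z_1$, so the left side is at most $2b+\pi\sigma Dn/(2b)$. The choice $b=\frac12\sqrt{\pi\sigma Dn}$ gives (5).

Otherwise use the Gaussian version. The sum equals $F(z_{n'+1}-z_1)$, and both $z_{n'+1}$ and $z_1$ have law $N(0,b^2I)$. The left side is at most $2b\sqrt{2\log 2K}+\gamma_2(v)Dn/b$. Its minimum over $b$ is $2^{7/4}\sqrt{\kappa Dn}$, which again gives (5).

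Fix $T$, and let the algorithm complete $T$ rounds, continuing past time $T$ if necessary. Number these rounds consecutively. Let $U_i$ be the reward of the $i$th play step, and let $Q$ be the total travel time. The first $T$ time steps differ from the $T$ play steps by an exchange of at most $Q$ steps. Hence

$$T\|\bar V_{1:T}-v_x\|_\infty\le Q+\Big\|\sum_{i\le T}\big(v(e_i)-v(g_i)\big)\Big\|_\infty+\Big\|\sum_{i\le T}\big(U_i-v(e_i)\big)\Big\|_\infty+\Big\|\sum_{i\le T}\big(v(g_i)-v_x\big)\Big\|_\infty.\tag{6}$$

After the first round, a trip occurs only at a switch, and it takes at most $D$ steps in expectation. By (5), the first two terms have total expectation at most

$$D+\sum_{j:\,2^j\le T}2\sqrt{\pi\kappa D2^j}\le D+13\sqrt{\kappa DT}.$$

Each of the last two sums is a martingale. In each coordinate, its increments lie conditionally in an interval of length $1$. By Hoeffding's lemma, each has expected norm at most $\sqrt{T\log(2K)/2}$. Dividing by $T$ proves the Theorem. □

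*Proof of Theorem 1.* Let $x$ be optimal, so that $\mathrm{Reg}(T)\le\|\bar V_{1:T}-v_x\|_\infty$. The first upper bound follows from Theorem 2, since $\sigma\le\sqrt{K/2}$ and $\log 2K=O(\sqrt K)$.

For the second upper bound we may assume that $D\log K\le T$. Every $L$ rounds, travel to a fresh state drawn from $\mu$, and follow $\pi$ in between. The blocks are independent, and each play step has mean reward $v_x$. Exchanging travel steps as in (6) and applying Hoeffding's lemma to the blocks gives

$$\mathbb E[\mathrm{Reg}(T)]\le\sqrt{\frac{L\log K}{2T}}+\frac DL+\frac DT.$$

Take $L=\lceil(D^2T/\log K)^{1/3}\rceil$.

For the lower bound, suppose first that $T\ge10^8D$. Let $r$ be the largest power of two with

$$r\le\min\big\{K/2,\ (T/(10^8D))^{2/3}\big\},$$

and let $G$ be an $r\times r$ Hadamard matrix. By Hadamard's inequality, $\Delta(G)=\sqrt r$, attained by $G$ itself. Apply Theorem 3, and duplicate a type until there are $K$ types. Every policy has expected regret $\Omega(r^{1/4}\sqrt{D/T})$, which is the claimed bound.

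If $D\le T<10^8D$, start the instance of Appendix B, with $G=(1)$, at its state $w_1$. The first $D-1$ steps pay nothing, so the regret is at least $(D-1)/(2T)=\Omega(1)$. □

*Proof of Corollary 1.* We use three published inequalities. The first is from (Lovász et al., 1986), and the other two are from (Matoušek et al., 2020):

$$\Delta(G)\le2\,\mathrm{herdisc}(G),\qquad \mathrm{herdisc}(G)=O\big(\sqrt{\log K}\big)\,\gamma_2(G),\qquad\gamma_2(G)=O(\log K)\,\Delta(G).$$

The quantity $\gamma_2$ is a norm. It does not increase when rows or columns are repeated, negated, deleted or replaced by zero. Every instance in the class therefore has $\gamma_2(v)\le\frac12(1+\gamma_2(G))\le\gamma_2(G)$, and so $\kappa=O(\log^{3/2}K)\,\mathrm{herdisc}(G)$. As $\mathrm{herdisc}(G)\ge1$, Theorem 2 gives the upper bound.

Also, $\Delta(G)=\Omega(\mathrm{herdisc}(G)/\log^{3/2}K)$. Theorem 3 applies because $r\le K_0$ and $\Delta(G)\ge1$, and it gives the lower bound. □

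**Remark (high probability).** Given the model, $T$ and $\delta\in(0,1)$, one can ensure $\mathrm{Reg}(T)=O(K^{1/4}\sqrt{D\ell/T})$ with probability $1-\delta$, where $\ell=\lceil\log(2/\delta)\rceil$.

To see this, assume that $D\ell\le T$, as the claim is otherwise trivial. Run cube episodes with $n=\lceil T/\ell\rceil$ and $b=K^{1/4}\sqrt{Dn}$, redrawing $y_1\sim\mu$ each time. By Lemma 1, the expected travel time of an episode is at most $3b$. Abandon an episode as soon as its travel time exceeds $6b$. Whatever the past, each episode is then completed with probability at least $1/2$. By Hoeffding's inequality, $8\ell$ episodes include $\ell$ completed ones, and so cover the horizon, with probability at least $1-\delta/2$.

Each episode loses at most $8b+2$ through travel, the telescoping sum and one unplayed ghost. By the maximal Azuma inequality, the two martingales in (6) add $O(\sqrt{T\log(K/\delta)})$ with probability at least $1-\delta/2$. Adding these losses proves the claim.

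## A. Definitions of $\tilde v$ and $H_m(e)$

The construction follows (Cheung, 2020). Let $\hat v(e)$ and $\hat p(\cdot|e)$ be the empirical means before episode $m$, set to zero if $e$ is unvisited. Put $\iota=\log(3SA(K+S)T^2)$ and

$$\mathsf{rad}_m(u,e)=\sqrt{\frac{2u\iota}{N_m^+(e)}}+\frac{3\iota}{N_m^+(e)}.$$

Define $\tilde v_k(e)=\min\{1,\hat v_k(e)+\mathsf{rad}_m(\hat v_k(e),e)\}$. Let $H_m(e)$ be the set of distributions $\bar p$ on $\mathcal S$ with

$$|\bar p(s')-\hat p(s'|e)|\le\mathsf{rad}_m(\hat p(s'|e),e)\qquad\text{for all }s'.$$

Each $H_m(e)$ is a polytope that contains a strictly positive vector. Hence (3) is the Bellman equation of a finite shortest path problem with unit costs and finite values. It can be solved as a linear program with a polynomial-time separation oracle.

Call episode $m$ *valid* if every $v_k(e)$ and every $p(s'|e)$ lies within the stated radius of its estimate. Validity is determined at the start of the episode.

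By (Audibert et al., 2009), the mean $\hat u$ of $N$ i.i.d. variables in $[0,1]$ lies within $\sqrt{2\hat u\iota/N}+3\iota/N$ of its expectation with probability at least $1-3e^{-\iota}$. Here we have bounded the sample variance by $\hat u$. A union bound over pairs, coordinates and $N\le T$ shows that all episodes are valid with probability at least $1-1/T$.

Put

$$\beta_m(e)=2\sqrt{\frac{2\Gamma\iota}{N_m^+(e)}}+\frac{6S\iota}{N_m^+(e)}.$$

In a valid episode, for all $k$, all $e$ and all $\bar p\in H_m(e)$,

$$0\le\tilde v_k(e)-v_k(e)\le\beta_m(e),\qquad\|\bar p-p(\cdot|e)\|_1\le\beta_m(e),\qquad\min_k\tilde v_{x,k}\ge\mathrm{opt},\qquad\tilde D\le D.\tag{7}$$

The second bound uses the Cauchy–Schwarz inequality on the support of $\hat p(\cdot|e)$. The last two hold because the true kernel is an admissible choice.

Write $\beta_t$ and $N_t^+$ for the values of $\beta_m$ and $N_m^+$ at the pair visited at time $t$, in the episode containing $t$. No pair is visited more than $N_m^+(e)$ times in episode $m$. Under this condition, Lemmas 9 and 10 of (Cheung, 2020) give

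$$\sum_{t\le T}(N_t^+)^{-1/2}\le(\sqrt2+1)\sqrt{SAT},\qquad\sum_{t\le T}(N_t^+)^{-1}\le SA(1+2\log T).$$

Therefore, on every trajectory,

$$\sum_{t\le T}\beta_t=\tilde O\big(\sqrt{\Gamma SAT}+S^2A\big).\tag{8}$$

## B. Proof of Theorem 3

In our instance, chance assigns the agent to long corridors. She can either accept the resulting imbalance, or pay $D$ steps for each correction. Lemma 2 limits what corrections can achieve, and Lemma 3 shows that many are needed.

### B.1. The Instance

Let $B$ be an $r\times r$ submatrix with $|\det B|=\Delta^r$. Relabel the columns so that $B$ lies in the first $r$ columns of $G$, and call the matrix of these columns $G'$. Put $L=\lceil Dr/\Delta\rceil$. Hadamard's inequality gives $\Delta\le\sqrt r$, so $D\le L\le2Dr/\Delta$.

The *corridor states* are $(j,\epsilon,l)$, with $1\le j\le r$, $\epsilon=\pm1$ and $1\le l\le L$. Each has two actions.

- *Go* pays $\frac12(\mathbf 1+\epsilon G_j,\mathbf 1-\epsilon G_j)$. If $l<L$, it leads to $(j,\epsilon,l+1)$. If $l=L$, it triggers a *draw* of a uniformly random $(j',\epsilon')$, and leads to $(j',\epsilon',1)$.
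- *Quit* pays $0$ and leads to $w_1$.

The *waiting states* $w_1,\dots,w_{D-1}$ form a deterministic path. At $w_{D-1}$ there is one action for each corridor state, leading to that state. All actions at waiting states pay $0$.

Every state can be reached from every other in at most $D$ steps. The uniform distribution on the *go* pairs satisfies (1), and gives $1/2$ to every type. The rewards of types $k$ and $K_0+k$ sum to at most $1$, so $\mathrm{opt}=1/2$.

Let $Q$ count the steps up to time $T$ that are not *go* steps. Let $Z_j$ be the number of *go* steps in corridor $(j,+1)$ minus the number in corridor $(j,-1)$. Then

$$T\cdot\mathrm{Reg}(T)=\tfrac12\big(Q+\|G'Z\|_\infty\big)\ge\tfrac12\big(Q+\|BZ\|_\infty\big)\ge0.\tag{9}$$

Encode a draw $(j,\epsilon)$ as $\epsilon$ times the $j$th unit vector of $\mathbb R^r$. Generate in advance an i.i.d. sequence $\zeta_1,\zeta_2,\dots$ of draws, which the process uses in order. Put

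$$n=\lfloor T/L\rfloor,\qquad\xi=\zeta_1+\dots+\zeta_n.$$

The vector $\xi$ does not depend on the policy.

### B.2. Auxiliary Results

**Lemma 2.** *On every trajectory, $\|\xi-Z/L\|_1\le7Q/D+12$.*

*Proof of Lemma 2.* Let $q$ be the number of quits. Every quit, except possibly the last, accounts for $D$ of the $Q$ steps. So $q\le Q/D+1$.

Call a draw *complete* if it is followed by $L$ consecutive *go* steps within the horizon. If draw $i$ is complete, these steps contribute $L\zeta_i$ to $Z$. Let $\mathcal C$ be the set of indices of complete draws, and let $E$ count the remaining *go* steps.

The *go* steps form at most $q+1$ maximal runs. In each run, every draw but the last is complete. A run has at most $L$ steps up to and including its first draw, and fewer than $L$ steps after its last draw. A run with no draw has fewer than $L$ steps. Consequently,

$$E\le2L(q+1),\qquad\mathcal C\subseteq\{1,\dots,|\mathcal C|+q+1\}.$$

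Since $T=L|\mathcal C|+E+Q$, we have $0\le n-|\mathcal C|\le(E+Q)/L$. Comparing both sets with $\{1,\dots,|\mathcal C|\}$, we see that the symmetric difference of $\mathcal C$ and $\{1,\dots,n\}$ has at most $2(q+1)+(E+Q)/L$ elements. Thus

$$\|\xi-Z/L\|_1\le\frac EL+2(q+1)+\frac{E+Q}L\le6(q+1)+\frac QL\le\frac{7Q}D+12.\qquad\square$$

**Lemma 3.** *For $\rho\ge1$, let $\mathcal Y=\{u+u':\|Bu\|_\infty\le\rho\Delta,\ \|u'\|_1\le\rho r\}$. Then*

$$\mathbb P[\xi\in\mathcal Y]\le\big(96\rho\sqrt{r/n}\big)^r.$$

*Proof of Lemma 3.* We first count the integer points of $\mathcal Y$. Put

$$\mathcal Z=\Delta B^{-1}[-1,1]^r+[-1,1]^r.$$

The set $B\mathcal Z$ is the zonotope generated by the columns of $[\Delta I\ \ B]$. Its volume is $2^r$ times the sum of the absolute $r\times r$ minors of this matrix. Up to sign, each such minor is $\Delta^{r-j}$ times a $j\times j$ minor of $B$, for some $0\le j\le r$. By the maximality of $\Delta$, it is at most $\Delta^r$ in absolute value. Dividing by $|\det B|$ gives

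$$\mathrm{vol}(\mathcal Z)\le2^r\binom{2r}r\le8^r.$$

If $\|u'\|_1\le\rho r$, rounding $u'/\rho$ towards zero gives an integer vector of $\ell_1$ norm at most $r$. There are at most $2^r\binom{2r}r\le8^r$ such vectors. Hence the unit cubes centered at the integer points of $\mathcal Y$ are covered by $8^r$ translates of $(\rho+\frac12)\mathcal Z$. These cubes have disjoint interiors, so there are at most $64^r(\rho+\frac12)^r\le(96\rho)^r$ of them.

We next bound the probability of a single point $u$. Let $n_j$ count the draws among the first $n$ that have index $j$. Given these counts, the coordinates of $\xi$ are independent sums of $n_j$ random signs. Each takes any given value with probability at most

$$\binom{n_j}{\lfloor n_j/2\rfloor}2^{-n_j}\le(n_j+1)^{-1/2}.$$

By Jensen's inequality and the multinomial theorem,

$$\mathbb P[\xi=u]^2\le\mathbb E\prod_j\frac1{n_j+1}=\frac{n!}{r^n}\sum_{n_1+\dots+n_r=n}\ \prod_j\frac1{(n_j+1)!}\le\frac{n!\,r^r}{(n+r)!}\le\Big(\frac rn\Big)^r.$$

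A union bound over the integer points of $\mathcal Y$ proves the Lemma. □

### B.3. Completing the Proof

The assumption on $T$ gives $T\ge L$, so $n\ge T/(2L)\ge T\Delta/(4Dr)$. Choose

$$\rho=\frac{\sqrt{n/r}}{192}\ \ge\ \frac1{384}\sqrt{\frac{T\Delta}{Dr^2}}\ \ge\ 24.$$

Suppose that $T\cdot\mathrm{Reg}(T)\le Dr\rho/28$. By (9), both $Q$ and $\|BZ\|_\infty$ are at most $Dr\rho/14$. Since $L\Delta\ge Dr$, we get $\|BZ/L\|_\infty\le\rho\Delta$. Lemma 2 gives

$$\|\xi-Z/L\|_1\le r\rho/2+12\le r\rho.$$

Therefore $\xi\in\mathcal Y$, which by Lemma 3 has probability at most $2^{-r}$. Outside this event,

$$\mathrm{Reg}(T)>\frac{Dr\rho}{28T}\ge\frac1{11000}\sqrt{\frac{\Delta D}T}.\qquad\square$$

## C. Proof of Theorem 4

The bound on the number of operations follows from Section 2 and Appendix A. For the regret bound, we may assume that $D(R+SA)\le T$, since otherwise it is trivial. Then $n\le T$ and $n\le2T/(R+SA)$.

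Each pair triggers the visit-count rule at most $1+\log_2T$ times. The number of episodes is therefore at most

$$M=T/n+SA(1+\log_2T)+1=\tilde O(R+SA).$$

Put $\bar b=K^{1/4}\sqrt{Dn}$. By (7), $b\le\bar b$ in every valid episode.

### C.1. Bounding the Travel Time

**Lemma 4.** *Condition on the history at the start of a valid episode. The expected number of travel steps in the episode is at most*

$$2D+2\bar b+D\,\mathbb E\sum_{t\text{ in the episode}}\beta_t.$$

*Proof of Lemma 4.* We first count trips. Define

$$\bar J_i(s,z)=\min_y\big\{J_i(y,z)+\mathbf 1(y\ne s)\big\}.$$

Then $0\le\bar J_i\le J_i$. Moreover, for fixed $z$, the values of $\bar J_i(\cdot,z)$ lie in an interval of length $1$.

Suppose that round $i$ starts at state $s^{(i)}$, and let $\mathbb E_i$ denote expectation given the history at that moment. Each simulation returns a number in $[0,T]$, so

$$2\,\mathbb E_i\max_y|\hat J_i(y,z_i)-J_i(y,z_i)|\le\frac{2ST}{\sqrt{4S^2T^4}}=\frac1T.$$

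Let $\chi_i$ indicate that round $i$ starts a trip. This requires either $y_i\ne s^{(i)}$ or a switch. By (4), the one-round recursion for $J_i$, and the inequality $J_{i+1}\ge\bar J_{i+1}$,

$$\bar J_i(s^{(i)},z_i)+\frac1T\ \ge\ \mathbb E_i\big[\mathbf 1(y_i\ne s^{(i)})+J_i(y_i,z_i)\big]\ \ge\ \mathbb E_i\big[\chi_i+\tilde p(\cdot|e_i)^\top\bar J_{i+1}(\cdot,z_{i+1})\big].$$

If the episode ends before $e_i$ is played, we drop the last term, which is nonnegative. Otherwise we replace $\tilde p$ by $p$. By (7) and the range of $\bar J_{i+1}$, this costs at most $\beta_m(e_i)$. Whether $e_i$ is played is determined before its outcome is drawn. Hence

$$\bar J_i(s^{(i)},z_i)+\frac1T\ge\mathbb E_i\Big[\chi_i-\beta_m(e_i)\mathbf 1(e_i\text{ is played})+\bar J_{i+1}(s^{(i+1)},z_{i+1})\mathbf 1(\text{round }i+1\text{ starts})\Big].\tag{10}$$

Now apply Lemma 1 to the optimistic model, for which $x$ satisfies (1) exactly. Since $z_1\sim f$,

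$$\mathbb E\,\bar J_1(s^{(1)},z_1)\le1+\mathbb E\sum_y\mu(y)J_1(y,z_1)\le1+\frac{2n\sqrt K}b.$$

Summing (10) over the at most $n\le T$ rounds gives

$$\mathbb E[\text{number of trips}]\le2+\frac{2n\sqrt K}b+\mathbb E\sum_{\text{play steps }t}\beta_t.\tag{11}$$

Next, consider a trip to $y$. At each of its steps, (3) and (7) give

$$1\le h_y(s_t)-p(\cdot|s_t,a_t)^\top h_y+\tilde D\beta_t.$$

Sum this over the trip, which lasts at most $T$ steps, and apply optional stopping. As $0\le h_y\le\tilde D$, the expected length of the trip is at most $\tilde D+\tilde D\,\mathbb E\sum_{t\text{ in the trip}}\beta_t$. This also holds if the trip is interrupted. Combining it with (11), the identity $\tilde Dn\sqrt K/b=b$, and the bounds $b\le\bar b$ and $\tilde D\le D$ proves the Lemma. □

### C.2. Bounding the Regret

Suppose that all episodes are valid. A travel step contributes at most $1$ to $\mathrm{opt}-V_{t,k}$. If $t$ is the play step of round $i$, then (7) gives

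$$\mathrm{opt}-V_{t,k}\le\underbrace{\tilde v_k(g_i)-\tilde v_k(e_i)}_{(\mathrm a)}+\underbrace{\tilde v_{x,k}-\tilde v_k(g_i)}_{(\mathrm b)}+\underbrace{v_k(e_i)-V_{t,k}}_{(\mathrm c)}+\beta_t.$$

We bound the sums of these terms simultaneously for every partition into at most $R$ intervals, and every choice of one type per interval.

**Bounding (a).** The episodes and the intervals cut the horizon into at most $M+R$ pieces. On each piece, (a) telescopes to a coordinate of the difference of two points of the cube. The total is at most $2\bar b(M+R)$.

**Bounding (b) and (c).** The terms (b), indexed by all rounds that start, are martingale differences bounded by $1$. So are the terms (c), indexed by time and set to zero at travel steps. Each sequence has at most $T$ terms, and we pad it with zeros.

By Azuma's inequality and a union bound, the following holds with probability at least $1-2/T$. For every type and every $\ell$, each sum of $\ell$ consecutive terms of either sequence is at most $\sqrt{2\ell\log(KT^3)}$.

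The rounds played in an interval $I$ form a consecutive range of at most $|I|$ rounds, apart from rounds that were interrupted. Each episode has at most one interrupted round, and removing its term changes a sum by at most $1$. By the Cauchy–Schwarz inequality, (b) and (c) contribute at most

$$M+2\sqrt{2RT\log(KT^3)}.$$

**Combining the bounds.** The events used above fail with total probability at most $3/T$, and $\mathrm{Reg}_R(T)\le1$ always. Summing Lemma 4 over the valid episodes, we obtain

$$T\,\mathbb E[\mathrm{Reg}_R(T)]\le M(2D+2\bar b+1)+2\bar b(M+R)+(D+1)\,\mathbb E\sum_{t\le T}\beta_t+2\sqrt{2RT\log(KT^3)}+3.$$

Since $D\le n$, we have $D\le\bar b$. Also,

$$\bar b(M+R)=\tilde O\big(K^{1/4}\sqrt{D(R+SA)T}\big).$$

Together with (8), this proves the upper bound.

### C.3. The Converse

Let $r$ be the largest power of two with $r\le K/2$. Take the instance of Appendix B for an $r\times r$ Hadamard matrix, and duplicate a type until there are $K$ types. It has $2r\lceil D\sqrt r\rceil+D-1$ states, and at most three times as many pairs.

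Let the auditor use $R$ intervals of length $T/R$. Conditionally on the history before an interval, Theorem 3 applies to that interval, because it holds for every starting state and every policy. The regret on each interval is therefore nonnegative, and it is $\Omega(K^{1/4}\sqrt{DR/T})$ with probability at least $1/2$. Averaging over the intervals proves the converse. □
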